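# COUNTEREXAMPLES TO EXPLICIT ITERATIVE APPROXIMATION OF FIXED POINTS OF CONTINUOUS PSEUDO-CONTRACTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cho, Zhou and Kim approximate fixed points of continuous pseudo-contractions by solving an implicit equation at each step. We give a space satisfying the hypotheses of their strong convergence theorem in which every explicit scheme with prescribed convex coefficients fails, even weakly, for some continuous strongly pseudo-contractive self-mapping of a bounded closed convex set. In $\ell_q(X)$, $1<q<\infty$, this happens exactly when $X$ is not superreflexive. A second example treats prescribed real coefficients and strong convergence for uniformly continuous pseudo-contractions of a whole space.

*2020 Mathematics Subject Classification:* 47H06, 47J25, 46B07.

*Key words and phrases:* pseudo-contraction, resolvent, explicit scheme, Mann iteration, uniformly Gâteaux differentiable norm, superreflexive space.

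## 1. Introduction

Let $E$ be a real Banach space, $C\subset E$ be closed and convex, $P$ be a nonexpansive retraction of $E$ onto $C$ and $T:C\to C$ be a continuous pseudo-contraction with a fixed point. Cho, Zhou and Kim [9, Corollary 3.2] considered the scheme

$$
(1.1)\qquad
\begin{cases}
u,\ x_0\in C,\\
y_n=\frac1{1+r_n}x_n+\frac{r_n}{1+r_n}Ty_n,\\
x_{n+1}=\alpha_nu+\beta_ny_n+\gamma_nPe_n,\quad n\ge0.
\end{cases}
$$

Here $\alpha_n,\beta_n,\gamma_n\ge 0$ have sum one, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\sum\gamma_n<\infty$, $r_n\to\infty$ and $\{e_n\}$ is bounded. They obtained strong convergence to a fixed point when $E$ is reflexive, its norm is uniformly Gâteaux differentiable and its weakly compact convex sets have the fixed point property for nonexpansive mappings. The parameters do not depend on $T$, but $y_n$ is defined implicitly.

Under stronger assumptions the implicit step can be avoided. Explicit regularized schemes were found by Bruck [3] in Hilbert spaces and by Reich [16], [17] in uniformly smooth spaces. Chidume and Zegeye [8] treated the spaces of [9] when $T$ is Lipschitzian. For strongly pseudo-contractive self-mappings of bounded convex sets, the Mann iteration

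$$
(1.2)\qquad x_{n+1}=(1-\lambda_n)x_n+\lambda_nTx_n,\quad n\ge0,
$$

converges for suitable $\{\lambda_n\}$ if $E$ is uniformly smooth or $T$ is uniformly continuous; see Chidume [6] and Chang, Cho, Lee, Jung and Kang [5].

In the negative direction, Chidume and Mutangadura [7] showed that (1.2) can fail for a Lipschitzian pseudo-contraction in a Hilbert space. Their mapping is not strongly pseudo-contractive, and other explicit schemes find its fixed point. Oracle lower bounds for nonexpansive mappings (see Jang and Ryu [12] and their references) apply to whole classes of methods, but they restrict only the rate of convergence.

We ask whether any explicit scheme can replace (1.1). An *explicit scheme* consists of numbers $a_n,a_{ni}\ge0$ with $a_n+\sum_{i<n}a_{ni}=1$ and an infinite set $M$ of indices. It generates

$$
(1.3)\qquad x_n=a_nx_0+\sum_{i<n}a_{ni}Tx_i,\quad n\ge 0.
$$

The points $x_n$, $n\in M$, are its *outputs*, and only these are required to converge. With anchors and error vectors equal to $x_0$, this covers the schemes of Mann, Ishikawa, Halpern and Bruck, as well as their multistep, averaged and restarted versions. It also covers (1.1) with $y_n$ computed by a prescribed number of inner Mann steps, however fast that number grows.

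In this paper, we prove the following.

(i) In a space satisfying the hypotheses of [9, Corollary 3.2], every explicit scheme fails to converge weakly to the fixed point of some continuous strongly pseudo-contractive self-mapping of a bounded closed convex set. The coefficients may be random, and one mapping suffices for any countable family of schemes (Theorem 3.1 and Corollary 3.2).

(ii) In a second such space, every scheme (1.3) with arbitrary real coefficients fails to converge strongly to the fixed point of some uniformly continuous pseudo-contraction of the whole space (Theorem 3.3). Thus, with parameters independent of $T$, the Lipschitz condition in [8] cannot be weakened to uniform continuity.

(iii) For any Banach space $X$ and $1<q<\infty$, the failure in (i) occurs in $\ell_q(X)$ if and only if $X$ is not superreflexive. No renorming is involved (Corollary 4.3).

The restriction to coefficients chosen independently of $T$ is essential. For example, Crandall and Pazy [10] compute resolvents of everywhere defined continuous accretive operators in any Banach space by adapting the steps to the operator.

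## 2. Preliminaries

All spaces are real, and $J$ denotes the normalized duality mapping. For $0\le\kappa\le1$, a mapping $T$ is *$\kappa$-pseudo-contractive* if, for all $x,y$ in its domain, some $j\in J(x-y)$ satisfies

$$\langle Tx-Ty,j\rangle\le\kappa\|x-y\|^2 .$$

It is *pseudo-contractive* when $\kappa=1$ and *strongly pseudo-contractive* when $\kappa<1$. A continuous strongly pseudo-contractive self-mapping of a nonempty closed convex set has exactly one fixed point [11].

Put

$$[h,v]=\lim_{t\downarrow0}\frac{\|h+tv\|-\|h\|}{t}=\inf_{t>0}\frac{\|h+tv\|-\|h\|}{t}.$$

This bracket is sublinear in $v$, and

$$[h,v]\le\|v\|,\qquad [-h,-v]=[h,v],\qquad \|h\|\,[h,v]=\max_{j\in Jh}\langle v,j\rangle .$$

In a sum $(\sum X_k)_{\ell_q}$, $1\le q<\infty$, we write $h^k$ for the components of $h$. Differentiating the convex functions in $\sum_k\|h^k+tv^k\|^q$ term by term gives, for $c\ge0$,

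$$
(2.1)\qquad [h^k,v^k]\le c\|h^k\|\ \text{ for all }k\quad\Longrightarrow\quad [h,v]\le c\|h\|.
$$

We use the following standard facts ([1], [15]). A superreflexive space has type $p>1$, and its ultrapowers are reflexive. If $X$ is superreflexive, so is $\ell_q(X)$ for $1<q<\infty$. Lipschitzian curves in reflexive spaces are differentiable almost everywhere.

LEMMA 2.1. (Brunel and Sucheston [4]) *If $X$ is not superreflexive, then some space finitely representable in $X$ has a basis $\{f_i\}_{i\ge0}$ with the following properties. The norm of a finite sum $\sum t_if_i$ is unchanged when $\{f_i\}$ is replaced by a subsequence. It does not increase when two consecutive coefficients $t_i,t_{i+1}$ are replaced by $0,t_i+t_{i+1}$.*

Our examples are assembled from finite dimensional mappings which release one new coordinate at each evaluation. This device comes from the lower bounds of Nemirovski and Yudin [13]. The task here is to combine it with strong pseudo-contractivity while keeping the iterates away from zero.

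Let $w_0,\dots,w_N$ be linearly independent vectors in $X$. Write $W=\{\sum t_mw_m:t_m\ge0\}$ and $\sigma(\sum t_mw_m)=\sum t_m$. For $0<\varepsilon<1$, these vectors and a continuous mapping $\Phi:W\to W$ form an *$(N,\varepsilon)$-ladder* if the following hold:

(a) $\|w_m\|\le2$ for all $m$, and $|\sigma(x)|\le2\|x\|$ on the span of $W$;

(b) $\sigma(\Phi x)\le\sigma(x)$ for $x\in W$;

(c) $\Phi x=\sigma(x)w_{m+1}$ whenever $m<N$, $x=\sum_{l\le m}t_lw_l\in W$ and $t_m\ge\varepsilon\sigma(x)$;

(d) $[x-y,\Phi x-\Phi y]\le\varepsilon\|x-y\|$ for $x,y\in W$.

By (a) and (b),

$$
(2.2)\qquad \|\Phi x\|\le2\sigma(x)\le4\|x\|,\quad x\in W.
$$

There is a simple mapping with properties (b) and (c). Given $L_0,\dots,L_N\ge1/\varepsilon$, put $w_{N+1}=0$ and, for $x=\sum t_mw_m\in W$, define

$$
(2.3)\qquad c_l(x)=\sum_{m<l}t_m-\sum_{m\ge l}L_mt_m,\qquad Sx=\sum_{m=1}^Nc_m(x)^+(w_m-w_{m+1}).
$$

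We have $c_0\le0$ and $c_0\le c_1\le\dots\le c_N\le\sigma$. Hence $Sx=\sum_{m=1}^N(c_m^+-c_{m-1}^+)w_m$ belongs to $W$, and $\sigma(Sx)=c_N^+\le\sigma(x)$. In the situation of (c), we have $c_l\le0$ for $l\le m$ and $c_l=\sigma(x)$ for $l>m$. Thus $S$ is a Lipschitzian self-mapping of $W$ satisfying (b) and (c).

LEMMA 2.2. *A space $X$ which is not superreflexive contains an $(N,\varepsilon)$-ladder for all $N\ge1$ and $0<\varepsilon<1$.*

PROOF. Choose positive numbers $\delta_N>\delta_{N-1}>\dots>\delta_0$, in this order, so that

$$\sum_{l=0}^N\delta_l\le\frac\varepsilon2,\qquad \sum_{l<m}\delta_l\le\frac{\varepsilon\delta_m^2}{16N}\quad(1\le m\le N),$$

and put $\eta=\varepsilon\delta_1/(4N)$.

Normalize the basis of Lemma 2.1 by $\|f_0-f_1\|=1$ and set $\tilde v_l=f_l-f_{N+1}$ for $0\le l\le N+1$. Then $\|\tilde v_l-\tilde v_m\|=1$ for $l\ne m$. For $h=\sum_{l\le N}h_l\tilde v_l$ and $m\le N$, Lemma 2.1 gives

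$$\|h-h_m(\tilde v_m-\tilde v_{m+1})\|\le\|h\|.$$

In particular $|h_m|\le2\|h\|$. Applying these operations successively for $m=0,\dots,N-1$ gives $|\sum h_l|\le\|h\|$.

By finite representability, there are linearly independent $v_0,\dots,v_N\in X$ such that, with $v_{N+1}=0$, we have $\|v_l-v_m\|\le1$ for all $l,m$ and

$$
(2.4)\qquad \Big|\sum_l h_l\Big|\le2\|h\|,\qquad |h_m|\le4\|h\|,\qquad \|h-h_m(v_m-v_{m+1})\|\le(1+\eta)\|h\|
$$

for every $h=\sum_{l\le N}h_lv_l$. The last inequality implies

$$
(2.5)\qquad [h,-h_m(v_m-v_{m+1})]\le\eta\|h\|.
$$

For $0\le m\le N$, define

$$L_m=\frac{1+\sum_{l>m}\delta_l}{\sum_{l\le m}\delta_l},\qquad w_m=L_m\sum_{l\le m}\delta_lv_l-\sum_{l>m}\delta_lv_l .$$

The numbers $L_m$ decrease, and $1/\varepsilon\le L_m\le2/\delta_m$. The coefficient of $v_l$ in $\sum t_mw_m$ is $-\delta_lc_l$, with $c_l$ given by the formula in (2.3). Since $c_{l+1}-c_l=(1+L_l)t_l$ for $l<N$, the vanishing of all $c_l$ forces $t_0=\dots=t_{N-1}=0$, and then $t_N=0$. So the $w_m$ are linearly independent.

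The coefficients of $w_m$ in the basis $\{v_l\}$ have sum $1$, and their absolute values have sum at most $2$. Together with (2.4), this gives (a). Take $\Phi=S$, so that (b) and (c) hold.

It remains to prove (d). With $L_{N+1}=0$, we have

$$w_m-w_{m+1}=(L_m-L_{m+1})\sum_{l\le m}\delta_l(v_l-v_{m+1}).$$

For $m=N$ this is the definition of $w_N$. For $m<N$, the coefficients of $v_l$ on the two sides agree when $l\ne m+1$, and both sides have coefficient sum zero.

Let $x,y\in W$ and $h=x-y=\sum h_lv_l$. Then $c_m(x)^+-c_m(y)^+=-\vartheta_mh_m/\delta_m$ for some $\vartheta_m\in[0,1]$. Therefore

$$\Phi x-\Phi y=\sum_{m=1}^N\vartheta_m(L_m-L_{m+1})\Big(-h_m(v_m-v_{m+1})-\frac{h_m}{\delta_m}\sum_{l<m}\delta_l(v_l-v_{m+1})\Big).$$

By (2.4), (2.5) and sublinearity,

$$[h,\Phi x-\Phi y]\le\sum_{m=1}^N\frac2{\delta_m}\Big(\eta+\frac4{\delta_m}\sum_{l<m}\delta_l\Big)\|h\|\le\varepsilon\|h\|.\qquad\square$$

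In suitable $\ell_p^d$, the cone can be taken to be a coordinate cone.

LEMMA 2.3. *Let $d>N$, $p=1+1/d$ and $0<\varepsilon<1$. Then $\ell_p^d$ contains an $(N,\varepsilon)$-ladder whose vectors $w_m$ are unit coordinate vectors.*

PROOF. Property (a) follows from $d^{1-1/p}=d^{1/(d+1)}\le2$. Take $S$ from (2.3) with all $L_m=1/\varepsilon$, and let $\Lambda$ be its Lipschitz constant. For $K>0$, put

$$\Phi x=(Sx-Kx)^+,\quad x\in W.$$

Since $0\le\Phi x\le Sx$, property (b) holds. In the situation of (c), the vectors $Sx$ and $x$ have disjoint supports, so $\Phi x=Sx$.

Let $h=x-y$ and $v=Sx-Sy$. The $m$-th coordinate of $\Phi x-\Phi y$ is $\vartheta_m(v_m-Kh_m)$ with $\vartheta_m\in[0,1]$. Its product with $|h_m|^{p-1}\operatorname{sgn}h_m$ is nonpositive unless $K|h_m|<|v_m|$, and in that case it is at most $K^{1-p}|v_m|^p$. Hence

$$\|h\|^{p-1}[h,\Phi x-\Phi y]\le K^{1-p}\Lambda^p\|h\|^p ,$$

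which gives (d) for large $K$. $\square$

## 3. Non-convergence theorems

In a *random explicit scheme*, the coefficients and the indicators of the events $\{n\in M\}$ are random variables. The mapping constructed below depends only on their joint distribution. A countable family of deterministic schemes is covered by giving each member positive probability.

THEOREM 3.1. *Let $1\le q<\infty$ and $E=(\sum X_k)_{\ell_q}$. Suppose that, for all $N\ge1$ and $0<\varepsilon<1$, infinitely many $X_k$ contain an $(N,\varepsilon)$-ladder. Let $0<\kappa<1$ and let a random explicit scheme be given. Then there exist*

(i) *a closed convex cone $D\subset E$ and a continuous $\kappa$-pseudo-contractive mapping $T:D\to D$ whose unique fixed point is $0$,*

(ii) *a bounded closed convex set $C\subset D$ with $0\in C$ and $T(C)\subset C$,*

(iii) *a point $x_0\in C$ and a functional $f\in E^*$,*

*such that the sequence (1.3) satisfies*

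$$\limsup_{n\to\infty,\ n\in M}\langle x_n,f\rangle>0\quad\text{almost surely.}$$

PROOF. The argument has four steps.

*Step 1. Choice of the ladders.*

Choose $0<\mu\le\kappa/13$ so that the function $g(s)=1+\mu(1-2\min\{s,1\})$, $s\ge0$, satisfies

$$
(3.1)\qquad \int_0^1qs^{q-1}g(s)^q\,ds\le1 .
$$

For $q=1$ the integral equals $1$. For $q>1$ it equals $1$ at $\mu=0$, and its derivative there is $q(1-q)/(1+q)<0$. So such a choice is possible. The function $g$ is nonincreasing and $2\mu$-Lipschitzian, and $\frac12\le g\le2$.

Define polynomials by

$$p_n(\theta)=a_n+\theta\sum_{i<n}a_{ni}p_i(\theta).$$

Their coefficients are nonnegative and have sum one. Thus $p_n(\theta)\le\theta^l+\mu^{-l}p_n(\mu)$ for $0<\theta<1$ and every $l\ge 1$. Let $\Omega_1$ be the event that $p_n(\mu)\to0$ along $M$. On $\Omega_1$, we then have $p_n(\theta)\to0$ along $M$ for every $\theta\in(0,1)$.

Put $b_1=1/16$. Given $b_k$, set $\theta_k=1-\mu b_k/2$. Choose an integer $N_k\ge k$, and then $\tau_k\in(0,1)$, so that the following hold outside an event of probability at most $2^{-k}$:

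$(A_k)$ if $\Omega_1$ occurs, then $p_n(\theta_k)\le\frac12$ for some $n\in M$ with $k\le n\le N_k$;

$(B_k)$ no coefficient $a_n$ or $a_{ni}$ with $n\le N_k$ lies in $(0,\tau_k)$.

Put $b_{k+1}=2^{-N_k}b_k$ and $\varepsilon_k=\min\{\mu,\tau_kb_k\}$. By the Borel–Cantelli lemma, almost surely $(A_k)$ and $(B_k)$ hold for all large $k$.

After discarding and relabelling summands, we may assume that $X_0$ contains a unit vector $e$ and that $X_k$, $k\ge1$, contains an $(N_k,\varepsilon_k)$-ladder. Denote its data by $w^k_m$, $W_k$, $\sigma_k$ and $\Phi_k$.

*Step 2. Construction of $T$ and $C$.*

Let

$$D=\{x=(\xi e,x^1,x^2,\dots)\in E:\ \xi\ge0,\ x^k\in W_k\},\qquad \rho_k(x)=\Big(\sum_{l\ge k}\sigma_l(x^l)^q\Big)^{1/q}.$$

By (a), each $\rho_k$ is $2$-Lipschitzian, and $\rho_k(x)$ decreases to $0$ as $k\to\infty$. Define

$$Tx=\Big(\mu\min\{1,\xi+\rho_1(x)\}\,e,\ \ g(\rho_1(x))\Phi_1x^1,\ \ g(\rho_2(x))\Phi_2x^2,\ \dots\Big).$$

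Each component is continuous, and $\|(Tx)^k\|\le8\|x^k\|$ for $k\ge1$ by (2.2). Since a convergent sequence in $E$ has uniformly small tails, $T$ is a continuous self-mapping of $D$. Also $T0=0$.

The set $C=\{x\in D:\xi\le1,\ \rho_1(x)\le1\}$ is bounded, closed and convex. For $x\in C$, property (b), the monotonicity of $g$ and (3.1) give

$$\rho_1(Tx)^q\le\sum_{k\ge1}\big(\rho_k(x)^q-\rho_{k+1}(x)^q\big)g(\rho_k(x))^q\le\int_0^1qs^{q-1}g(s)^q\,ds\le1 .$$

Hence $T(C)\subset C$.

*Step 3. $T$ is $\kappa$-pseudo-contractive.*

Let $x,y\in D$ and $h=x-y$. Let $k_0$ be the first index for which $\min\{\rho_k(x),\rho_k(y)\}\le1$. By symmetry, we may assume that $\rho_{k_0}(y)\le1$. Write $Tx-Ty=v+v'+v''$, where $v''$ is the component in $X_0$ and, for $k\ge1$,

$$v^k=g(\rho_k(x))(\Phi_kx^k-\Phi_ky^k),\qquad v'^k=\big(g(\rho_k(x))-g(\rho_k(y))\big)\Phi_ky^k .$$

By (d) and (2.1), $[h,v]\le2\mu\|h\|$. Since $g$ is constant on $[1,\infty)$, we have $v'^k=0$ for $k<k_0$. So (2.2) gives

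$$\|v'\|\le4\mu\|h\|\cdot2\rho_{k_0}(y)\le8\mu\|h\|.$$

Finally, $\|v''\|\le3\mu\|h\|$. Therefore

$$[h,Tx-Ty]\le13\mu\|h\|\le\kappa\|h\|.$$

*Step 4. The outputs do not converge weakly to $0$.*

Take $x_0=(e,b_1w^1_0,b_2w^2_0,\dots)$. It lies in $C$ because $\sum b_k\le1/8$, and so all $x_n$ lie in $C$. Fix a realization of the scheme and an index $k$ for which $(B_k)$ holds. Put

$$s_n=\sigma_k(x_n^k)\le1,\qquad \hat s_n=g(\rho_k(x_n))\,s_n .$$

Property (b) and induction give $\sigma_l(x_n^l)\le2^nb_l$ for all $l$ and $n$. For $n\le N_k$, it follows that

$$\rho_{k+1}(x_n)\le2^{N_k}\cdot2b_{k+1}\le\tfrac18.$$

If also $s_n\le1/8$, then $\rho_k(x_n)\le1/4$, and so $\hat s_n\ge(1+\mu/2)s_n$. If $s_n>1/8$, then $\hat s_n\ge1/16$. Thus

$$
(3.2)\qquad \hat s_n\ge\min\Big\{\Big(1+\frac\mu2\Big)s_n,\ \frac1{16}\Big\},\quad n\le N_k .
$$

We claim that, for $n\le N_k$, the vector $x_n^k$ is a combination of $w_0^k,\dots,w_n^k$ whose nonzero coefficients are at least $\tau_kb_k$, and that $s_n\ge b_k$. This is true for $n=0$. Suppose that it is true for all $i<n$, and let $m(i)\le i$ be the index of the last nonzero coefficient of $x_i^k$. That coefficient is at least $\tau_kb_k\ge\varepsilon_ks_i$. So (c) gives $(Tx_i)^k=\hat s_iw^k_{m(i)+1}$, and hence

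$$x_n^k=a_nb_kw_0^k+\sum_{i<n}a_{ni}\hat s_i\,w^k_{m(i)+1}.$$

By (3.2), $\hat s_i\ge b_k$. The claim for $n$ now follows from $(B_k)$, and we also obtain

$$
(3.3)\qquad s_n=a_nb_k+\sum_{i<n}a_{ni}\hat s_i,\quad n\le N_k .
$$

Next we show by induction that

$$
(3.4)\qquad s_n\ge\frac{1-p_n(\theta_k)}{16},\quad n\le N_k .
$$

This is clear for $n=0$. If it holds for $i$, then $s_i\ge b_k$ gives

$$\Big(1+\frac\mu2\Big)s_i\ge s_i+1-\theta_k\ge\frac{1-\theta_kp_i(\theta_k)}{16}.$$

By (3.2), the last expression is also a lower bound for $\hat s_i$. Now use (3.3) and the identity $1-p_n(\theta)=\sum_{i<n}a_{ni}(1-\theta p_i(\theta))$.

Choose $f\in E^*$ with $\langle x,f\rangle=\xi$ on $D$, and write $\xi_n=\langle x_n,f\rangle$. Then

$$\xi_n=a_n+\mu\sum_{i<n}a_{ni}\min\{1,\xi_i+\rho_1(x_i)\}.$$

The minimum is at least $\xi_i$. So $\xi_n\ge p_n(\mu)$ for all $n$, which proves the theorem outside $\Omega_1$.

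The minimum is also at least $s_i\ge\hat s_i/2$. So (3.3) gives $\xi_n\ge\mu s_n/2$ for $n\le N_k$. If $\Omega_1$, $(A_k)$ and $(B_k)$ hold, then (3.4) yields an index $n\in M$ with $n\ge k$ and $\xi_n\ge\mu/64$. Almost surely on $\Omega_1$, this happens for all large $k$. $\square$

By Lemma 2.2, the theorem applies to $\ell_q(X)$ whenever $X$ is not superreflexive. In particular, its conclusion holds in $\ell_1=\ell_1(\ell_1)$, and therefore in $L^1[0,1]$ and $C[0,1]$.

To place the example in the setting of (1.1), consider

$$E_1=\Big(\sum_{d\ge1}\ell^d_{1+1/d}\Big)_{\ell_2},\qquad E_2=\Big(\sum_{d\ge2}\ell^d_{d^3}\Big)_{\ell_2}.$$

Both spaces are reflexive. Their duality mappings act componentwise and are uniformly continuous on bounded sets in each summand. Since finitely supported vectors are dense, $J$ is norm to weak* uniformly continuous on bounded sets. Thus both norms are uniformly Gâteaux differentiable.

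Moreover, $\|z_n+y\|^2-\|z_n\|^2\to\|y\|^2$ for every weakly null sequence $\{z_n\}$. Hence both spaces satisfy Opial's condition, and their weakly compact convex sets have the fixed point property for nonexpansive mappings.

COROLLARY 3.2. *For every $0<\kappa<1$ and every random explicit scheme, the conclusion of Theorem 3.1 holds in $E_1$ with $D$ a nonexpansive retract of $E_1$. For this mapping $T:D\to D$, the implicit scheme (1.1) converges strongly to the fixed point, while almost surely the outputs of (1.3) do not converge to it weakly.*

PROOF. Use the ladders of Lemma 2.3 and let $e$ be a coordinate vector. Then $D$ consists of the nonnegative vectors supported on a fixed set of coordinates. Taking positive parts on that set and zero elsewhere is a nonexpansive retraction onto $D$. So [9, Corollary 3.2] applies. $\square$

When $T$ is defined on the whole space, negative coefficients also make sense, as in inertial and extragradient methods. The next theorem covers them for pseudo-contractions.

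THEOREM 3.3. *Let $a_n,a_{ni}$ be arbitrary real numbers and $M$ be an infinite set of indices. Then there is a uniformly continuous pseudo-contraction $T:E_2\to E_2$ with a unique fixed point such that the outputs of (1.3), started at $x_0=0$, do not converge strongly to that point.*

PROOF. Apply the scheme, starting at $0$, to the scalar contractions

$$G_k(s)=(1-2^{-k})s+2^{-k},\quad k\ge1.$$

If its outputs do not converge to $1$ for some $k$, let $T$ act as $G_k$ on one coordinate and as zero on the others. This mapping has the required properties.

Otherwise, choose $n_k\in M$, $n_k\ge k$, so that the $n_k$-th iterate for $G_k$ is at least $1/2$. Choose a strictly increasing sequence of integers $d_k>n_k$.

Let $\psi(s)=\max\{-1,\min\{1,s\}\}$. On $\ell^d_{d^3}$, with the convention $y(0)=0$, define

$$(\Psi_dy)(m)=\psi\big(d^2(y(m-1)-y(m))\big),\quad1\le m\le d .$$

The $m$-th coordinate of $(I+d^{-2}\Psi_d)y-(I+d^{-2}\Psi_d)y'$ is a convex combination of $(y-y')(m)$ and $(y-y')(m-1)$. Thus $I+d^{-2}\Psi_d$ is nonexpansive for the maximum norm. Since $d^{1/d^3}\le1+d^{-2}$, it is $(1+d^{-2})$-Lipschitzian on $\ell^d_{d^3}$. Consequently

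$$
(3.5)\qquad [y-y',\Psi_dy-\Psi_dy']\le\|y-y'\| .
$$

On the summand of dimension $d_k$, let $T$ act by

$$T_ky=(1-2^{-k})y+2^{-k}(\mathbf 1+\Psi_{d_k}y),\qquad \mathbf 1=(1,\dots,1),$$

and let it be zero on the other summands. Since $\|\mathbf 1+\Psi_dy\|\le4$, the mapping $T$ is a bounded linear operator plus a uniformly convergent series of Lipschitzian mappings. So it is uniformly continuous. It is pseudo-contractive by (3.5) and (2.1).

The equation $y=\mathbf 1+\Psi_dy$ determines the coordinates of $y$ uniquely, one after another. Its solution is $y(m)=1-(1+d^{-2})^{-m}$, which has norm at most $2/d$. These norms are square summable, so $T$ has exactly one fixed point in $E_2$.

Fix $k$, write $d=d_k$, and consider the increasing subspaces

$$Y_m=\{y:y(m)=y(m+1)=\dots=y(d)\},\quad 1\le m\le d .$$

We have $T_k(Y_m)\subset Y_{m+1}$ for $m<d$, and $(T_ky)(d)=G_k(y(d))$ for $y\in Y_{d-1}$. By induction, the component of $x_n$ in this summand belongs to $Y_{n+1}$ for $n\le n_k$, and its last coordinate is the $n$-th scalar iterate for $G_k$.

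Thus $x_{n_k}$ has a component of norm at least $1/2$ in the summand of dimension $d_k$. Since $d_k\to\infty$, the outputs do not converge strongly. $\square$

## 4. Strong convergence theorems

We now show that the phenomenon of Theorem 3.1 cannot occur in a superreflexive space. The tool is Maurey's approximate Carathéodory lemma.

LEMMA 4.1. ([14]; see also [2]) *Let $E$ have type $p>1$. For every $\varepsilon>0$ there is an integer $m$ such that each convex combination of points of the unit ball lies within $\varepsilon$ of the arithmetic mean of $m$ of those points, repetitions being allowed.*

THEOREM 4.2. *Let $E$ be superreflexive and $0\le\kappa<1$. Let $\lambda_n\in(0,1]$ satisfy $\lambda_n\to0$ and $\sum\lambda_n=\infty$. Let $\omega:[0,1]\to[0,\infty)$ be nondecreasing with $\omega(r)\to0$ as $r\to0$. Then the sequence (1.2) converges strongly to $0$, uniformly over all*

(i) *convex subsets $C$ of the unit ball with $0\in C$,*

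(ii) *$\kappa$-pseudo-contractive mappings $T:C\to C$ with $\|Ty\|\le\omega(\|y\|)$ for $y\in C$,*

(iii) *initial points $x_0\in C$.*

PROOF. *Step 1. An inequality for averages of values of $T$.*

For $z,y\in C$ and $s>0$, pseudo-contractivity gives

$$
(4.1)\qquad \|z-y-sTz\|\ge\|z-y\|-s\big(\kappa\|z-y\|+\|Ty\|\big).
$$

Fix $\varepsilon>0$ and take $m$ from Lemma 4.1. Let $x\in C$, $\delta>0$, $0<r<1$ and

$$v\in\operatorname{co}\{Tz:z\in C,\ \|z-x\|\le\delta\}.$$

Choose $z_1,\dots,z_m\in C$ within $\delta$ of $x$ such that $\|v-\frac1m\sum Tz_i\|\le\varepsilon$. The points $y_l=\frac rm\sum_{i\le l}Tz_i$, $0\le l\le m$, belong to $C$ and have norm at most $r$. Applying (4.1) to $z_l$, $y_{l-1}$ and $s=r/m$, we obtain

$$\|x-y_l\|\ge\|x-y_{l-1}\|-2\delta-\frac rm\big(\kappa\|x\|+\delta+r+\omega(r)\big).$$

Summation over $l$ yields

$$
(4.2)\qquad \|x-rv\|\ge\|x\|-2m\delta-r\big(\kappa\|x\|+\delta+r+\omega(r)+\varepsilon\big).
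$$

*Step 2. Passage to a limit curve.*

Suppose that the theorem is false. Then there are $a>0$, indices $n_k\to\infty$ and admissible data $(C_k,T_k,x_0^{(k)})$ whose Mann iterates satisfy $\|x^{(k)}_{n_k}\|\ge a$.

Put $t_n=\sum_{i<n}\lambda_i$. Let $u_k$ be the piecewise affine curve with $u_k(t_n)=x_n^{(k)}$, extended as a constant to negative times. It is $2$-Lipschitzian. For a free ultrafilter $\mathcal U$, define

$$U(t)=\big(u_k(t_{n_k}+t)\big)_{\mathcal U}\in E_{\mathcal U},\qquad\varphi(t)=\|U(t)\|,\quad t\in\mathbb R .$$

Then $\varphi\le1$ and $\varphi(0)\ge a$. Since $E_{\mathcal U}$ is reflexive, both $U$ and $\varphi$ are differentiable at almost every $t$.

Fix such a $t$, fix $s>0$, and write $\tau=t_{n_k}+t$. For large $k$, every node $t_n$ whose interval $[t_n,t_{n+1}]$ meets $[\tau,\tau+s]$ satisfies $|t_n-\tau|\le s$, and hence $\|x_n^{(k)}-u_k(\tau)\|\le2s$. On that interval, $u_k'=T_kx_n^{(k)}-x_n^{(k)}$. Therefore

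$$u_k(\tau)+\frac{u_k(\tau+s)-u_k(\tau)}s$$

lies within $2s$ of a vector $v$ to which (4.2) applies with $x=u_k(\tau)$ and $\delta=2s$.

Take the limit along $\mathcal U$, then let $s\to0$, and then let $\varepsilon\to0$. We obtain

$$\|(1-r)U(t)-rU'(t)\|\ge\varphi(t)-r\big(\kappa\varphi(t)+r+\omega(r)\big).$$

As $r\to0$, the left side equals

$$(1-r)\,\varphi\Big(t-\frac r{1-r}\Big)+o(r)=\varphi(t)-r\big(\varphi(t)+\varphi'(t)\big)+o(r).$$

Hence $\varphi'\le-(1-\kappa)\varphi$ almost everywhere. It follows that $a\le\varphi(0)\le e^{-(1-\kappa)L}$ for every $L>0$, which is impossible. $\square$

Combining the two sections gives a characterization of superreflexivity.

COROLLARY 4.3. *Let $X$ be a Banach space, $1<q<\infty$ and $0<\kappa<1$. The following are equivalent:*

(i) *$X$ is superreflexive.*

(ii) *Whenever $\lambda_n\in(0,1]$, $\lambda_n\to0$ and $\sum\lambda_n=\infty$, the iteration (1.2) converges strongly to the fixed point, from every initial point, for every continuous $\kappa$-pseudo-contractive self-mapping of a bounded closed convex subset of $\ell_q(X)$.*

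(iii) *There is an explicit scheme whose outputs converge weakly to the fixed point for all mappings and initial points in* (ii).

(iv) *There are an explicit scheme and an index $N\ge1$ such that $\|x_N\|<1/4$, from every initial point, for every continuous $\kappa$-pseudo-contractive $T:C\to C$ satisfying $\|Tx\|\le4\|x\|$, where $C$ is any closed convex subset of the unit ball of $X$ containing $0$.*

PROOF. After a translation and a dilation, Theorem 4.2 in $\ell_q(X)$ shows that (i) implies (ii). Clearly (ii) implies (iii). Lemma 2.2 and Theorem 3.1 show that (iii) implies (i). Theorem 4.2 with $\omega(r)=4r$ shows that (i) implies (iv).

Finally, suppose that $X$ is not superreflexive, and fix a scheme and $N$. Choose $0<\varepsilon\le\kappa$ smaller than every nonzero coefficient $a_n,a_{ni}$ with $n\le N$. Take an $(N,\varepsilon)$-ladder from Lemma 2.2 and put

$$C=\{x\in W:\sigma(x)\le\tfrac12\},\qquad T=\Phi|_C,\qquad x_0=\tfrac12w_0 .$$

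These data are admissible in (iv) by (a), (b), (d) and (2.2). By (c) and induction, $Tx_i\in\{\frac12w_1,\dots,\frac12w_{i+1}\}$ for every $i<N$. Thus $\sigma(x_N)=1/2$, and (a) gives $\|x_N\|\ge1/4$. So (iv) fails. $\square$

REMARK. We do not know whether $\ell_q(X)$ can be replaced by $X$ in (iii). Also, Theorem 4.2 requires $\kappa<1$. It does not decide whether one explicit scheme can replace (1.1) for all continuous pseudo-contractions of bounded sets in a superreflexive space with a uniformly Gâteaux differentiable norm.
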